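# Synchronous Rhythms under Long Global Inhibition with Coupling Delays: Exact Criteria and Persistence beyond the Singular Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ identical excitatory cells coupled to one inhibitory cell through delayed synapses. Each cell is a planar, excitable relaxation oscillator satisfying standard monotonicity conditions. The synaptic function is any nondecreasing function that passes from 0 to 1 between the knees of the nullclines. For this network Ryu and Campbell constructed singular ($\epsilon=0$) synchronous solutions when the inhibitory active phase and a delay are sufficiently long.

We consider rhythms in which each cell fires once per period, the period exceeds the total delay, and the inhibitory cell has the longer active phase. We give a necessary and sufficient condition for such a singular rhythm to exist, show that it is unique, and prove that it persists in the delay differential equations for all small $\epsilon>0$. Outside two borderline configurations, one explicit number $\mu_\parallel$ governs the resulting solution: it is exponentially orbitally stable if $\mu_\parallel>-1$ and unstable if $\mu_\parallel<-1$. The estimates are uniform in $N$ and in the synaptic function. Under an explicit lower bound on the inhibitory active phase, the solution is stable in the borderline configurations too, and it attracts widely desynchronized states. An example shows that instability can occur with an arbitrarily long delay and inhibitory active phase.

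## 1. Introduction

Many brain rhythms arise from a loop between excitatory and inhibitory neurons. In thalamic sleep rhythms, for example, relay cells fire when they are released from a common inhibition, and their firing recruits the next episode of inhibition [1]. Conduction and synaptic transmission delay both halves of this loop. It is natural to ask which delays support a synchronous rhythm, and when that rhythm is stable.

Geometric singular perturbation methods address such questions by joining slow motions along nullclines with instantaneous jumps. They were developed for synaptically coupled oscillators in [2, 3, 4], applied to delayed coupling in [5, 6, 7], and applied to networks with global inhibition by Rubin and Terman [8, 9].

The closest work is that of Ryu and Campbell [10], who put explicit delays into the globally inhibitory network. Their main result, Theorem 3.2 of [10], gives a singular synchronous periodic solution under four conditions: the excitatory cells can rebound from inhibition, the inhibitory active phase is sufficiently long, the inhibitory delay is sufficiently large, and the active phases overlap. These conditions are only sufficient, and the solution is constructed at $\epsilon=0$. Stability is supported by an argument that nearby excitatory cells are drawn together. Later work treats delay-induced Hopf bifurcations in excitatory–inhibitory pairs [11] and periodic solutions of two excitable theta neurons with delayed impulses [12].

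Two questions remain for the rhythm of [10], in which the inhibitory cell has the longer active phase. We answer both under hypotheses (H1)–(H5) below.

The first is existence. We reduce the singular problem to a scalar map whose slope is less than one. This gives uniqueness and an exact criterion, in which the delays enter only through their sum and no overlap is required (Theorem 3.2). Whenever the criterion holds, the delay equations have a true periodic solution for small $\epsilon>0$ (Theorem 3.3).

The second is stability. Outside two borderline configurations we obtain a sharp stability criterion and, for smooth synapses, the limits of all Floquet multipliers (Theorem 3.3). The decisive perturbation turns out to be one that moves all excitatory cells together. We also give an explicit meaning to "sufficiently long" under which the rhythm attracts a large set of states, uniformly in $N$ (Theorem 3.4).

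Several ideas come from earlier work. The singular trajectory and the escape time $\tau_{esc}$ are from [9, 10]. Measuring compression by ratios of slow speeds goes back to [2, 4]. Moving delays around a loop by time shifts is standard [13], finite-dimensional return maps for delayed relay systems appear in [14], and the theory of a single relaxation oscillator is classical [15]. Our detailed comparisons, including theorem and figure numbers, are with the preprint version of [10]. We claim no priority for the elementary delay bound of Theorem 3.1.

Section 2 describes the model. Section 3 contains the existence and stability results, Section 4 gives two examples, and Section 5 is a discussion. The estimates for $\epsilon>0$ are proved in Appendix A.

## 2. The Models

### 2.1. Single cells

Time and delays are measured on the slow scale. A cell with synaptic input $u\in[0,1]$ obeys

$$\epsilon x'=F(x,y,u),\qquad y'=g(x,y),\tag{1}$$

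with $F$ and $g$ smooth. We call $y$ the *level* of the cell. For the excitatory $E$-cells and the inhibitory $J$-cell, respectively,

$$F=f(x,y)-g_{inh}\,u\,(x-x_{inh}),\qquad F^J=f_J(x,z)-g_{exc}\,v\,(x-x_{exc}).$$

Here $z$ is the level of the $J$-cell and $v$ is its input. Other quantities belonging to that cell carry a superscript $J$.

We assume the following for both cell types. The assumptions are needed only on a compact rectangle whose interior contains the knees, the rest points, and the outer branches at all levels between them.

**(H1)** For each input, the nullcline $\mathcal C_u=\{F=0\}$ is cubic-shaped, with $F>0$ above it and $F<0$ below it. Its left branch is $x=\Phi_L(y,u)$, $y\le y_L(u)$, and its right branch is $x=\Phi_R(y,u)$, $y\ge y_R(u)$. The knees $(x_L(u),y_L(u))$ and $(x_R(u),y_R(u))$ depend continuously on $u$. Except at the knees, $F_x<0$ on these two outer branches.

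**(H2)** $F_y>0$, $g_x<0$ and $g_y<0$. The synapses have the signs $F_u<0$ and $F^J_v>0$.

**(H3)** The cell is excitable for every input: $g$ has exactly one zero on $\mathcal C_u$, on the left branch, at a level $y_F(u)<y_L(u)$. Moreover $y_F(0)>y_R(0)$.

These are the nullcline configurations of [10], with monotonicity expressed through derivatives. Put $G_{L,R}(y,u)=g(\Phi_{L,R}(y,u),y)$. On either outer branch,

$$\Phi_y=-F_y/F_x>0,\qquad G_y=g_y+g_x\Phi_y<g_y<0.\tag{2}$$

Also $G_R<0$, including at the knee, and $G_L$ has the sign of $y_F(u)-y$. The functions $G$ and the knee levels increase with the input for an $E$-cell and decrease with it for the $J$-cell.

### 2.2. Synaptic coupling and network architecture

The network is

$$\begin{aligned}\epsilon x_i'&=F(x_i,y_i,u),&y_i'&=g(x_i,y_i),&u(t)&=s(x_J(t-\tau_J)),\\ \epsilon x_J'&=F^J(x_J,z,v),&z'&=g^J(x_J,z),&v(t)&=\frac1N\sum_{i=1}^N s(x_i(t-\tau_E)).\end{aligned}\tag{3}$$

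**(H4)** $y_F(1)>y_L(0)$ and $z_F(0)>z_L(1)$.

**(H5)** There are fixed numbers $\theta_-<\theta_+$ lying strictly to the right of all left knees and strictly to the left of all right knees. The function $s$ is nondecreasing, equals 0 for $x\le\theta_-$, and equals 1 for $x\ge\theta_+$.

The first inequality of (H4) is the rebound condition of [10]. The second, which is implicit in the proof there, says that excitation can make a resting $J$-cell fire. Hypothesis (H5) includes the Heaviside function used in the analysis of [10]. We assume (H1)–(H5) throughout.

Let $\tau=\tau_E+\tau_J>0$. Replacing $(x_i,y_i)(t)$ by $(x_i,y_i)(t+\tau_J)$ gives (3) with delays $\tau_J=0$ and $\tau_E=\tau$. This change preserves synchrony, periodicity and stability, and we make it from now on.

In a *singular solution*, each cell is either *silent*, on a left branch with $s=0$, or *active*, on a right branch with $s=1$. Its level is continuous and follows $y'=G_L$ or $y'=G_R$. A silent cell fires when $y>y_L(u)$, and an active cell jumps down when $y\le y_R(u)$. Jump times do not accumulate.

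**Remark 2.1.** Since $G_L<0$ at the left knee, a cell can fire only when a change of input lowers that knee. Thus an $E$-cell fires only when the $J$-cell jumps down, and the $J$-cell fires only a time $\tau$ after some $E$-cell fires.

## 3. Model Analysis

We first exclude singular oscillations for short delays. We then characterize the singular rhythms with a longer active phase for the $J$-cell, and finally pass to $\epsilon>0$.

### 3.1. Dynamics with short delay

Let $\zeta$ solve $\zeta'=G_L^J(\zeta,0)$ with $\zeta(0)=z_R(0)$. It increases to $z_F(0)$. For $\tau>0$ we have $\zeta(\tau)>z_L(1)$ exactly when $\tau>\tau_*$, where

$$\tau_*=\int_{z_R(0)}^{z_L(1)}\frac{dz}{G_L^J(z,0)}\quad\text{if }z_L(1)>z_R(0),\qquad \tau_*=0\quad\text{otherwise}.$$

**Theorem 3.1.** *If $0<\tau\le\tau_*$, then in every singular solution, synchronous or not, each cell fires only finitely often.*

*Proof.* Suppose that the $J$-cell fires at a time $t>\tau$. By Remark 2.1 it jumped down at time $t-\tau$. Its most recent downward jump therefore occurred at most $\tau$ earlier, at a level at most $z_R(0)$. Since that jump, $z'=G_L^J(z,v)\le G_L^J(z,0)$. Hence

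$$z(t)\le\zeta(\tau)\le z_L(1)\le z_L(v),$$

and the cell cannot fire. So the $J$-cell never fires after time $\tau$, and each $E$-cell fires at most once more. ∎

### 3.2. Longer active phase for the $J$-cell

A *$J$-dominated rhythm* is a singular periodic solution in which the $E$-cells coincide, each cell fires once per period, the period exceeds $\tau$, and the $J$-cell is active for longer than the $E$-cells. Let $\tau>\tau_*$.

**The $J$-cell.** Start it on the right branch at level $\zeta(\tau)$, with input 1. It reaches the level $z_R(0)$ after the time

$$a_J=\int_{z_R(0)}^{\zeta(\tau)}\frac{dz}{|G_R^J(z,1)|}.$$

For $a\le a_J$, let $Z(a)$ be its level after time $a$. If excitation ends at that moment, the active phase has length

$$B(a)=a+\int_{z_R(0)}^{Z(a)}\frac{dz}{|G_R^J(z,0)|},\qquad B'(a)=1-\frac{G_R^J(Z(a),1)}{G_R^J(Z(a),0)}<0.\tag{4}$$

**The $E$-cells.** Start one on the right branch at time 0, at a level $y\in[y_L(0),y_F(1)]$. Give it input 0 before time $\tau$ and input 1 afterwards. Let $A(y)$ be the time at which it jumps down, let $Y(y,t)$ be its level at time $t$, and put $y_\tau=Y(y,\tau)$. As $y$ increases, the following cases occur in order, although some may be absent.

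- **Case I.** The cell jumps from the knee of $\mathcal C_0$ before time $\tau$.
- **Case II.** It is active until time $\tau$, and $y_R(0)<y_\tau<y_R(1)$. Inhibition makes it jump at once, so $A(y)=\tau$.
- **Case III.** It is active at time $\tau$, and $y_\tau>y_R(1)$. It jumps later from the knee of $\mathcal C_1$.

At most two *border values* of $y$ separate these cases. The functions $A$ and $Y$ are continuous, and $A$ is positive and nondecreasing.

If $A(y_L(0))<a_J$, define

$$\bar y=\sup\{y\le y_F(1):A(y)<a_J\},\qquad P(y)=Y\big(y,\tau+B(A(y))\big)\quad\text{for }y_L(0)\le y\le\bar y.$$

Note that $P(y)<y_F(1)$. Let $\mu_\parallel=P'(y)$, and let $\mu_\perp$ be $\partial_yY(y,t)$ evaluated at $t=\tau+B(A(y))$.

**Lemma 3.1.** *Away from the border values,*

$$\mu_\parallel=\mu_\perp+G_L(P,1)\,B'(A)\,A',\tag{5}$$

*where $A'$ and $\mu_\perp$ are as follows:*

$$\begin{array}{lll}
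\text{I:}& A'=\dfrac1{|G_R(y,0)|},& \mu_\perp=-A'\,G_L(P,1)\,\dfrac{G_L(y_\tau,0)}{G_L(y_\tau,1)};\\[3mm]
\text{II:}& A'=0,& \mu_\perp=\dfrac{G_R(y_\tau,0)}{G_R(y,0)}\,\dfrac{G_L(P,1)}{G_L(y_\tau,1)};\\[3mm]
\text{III:}& A'=\dfrac{G_R(y_\tau,0)}{G_R(y,0)\,|G_R(y_\tau,1)|},\quad& \mu_\perp=-A'\,G_L(P,1).
\end{array}$$

*In Case II, $0<\mu_\parallel=\mu_\perp<1$. In Cases I and III, $\mu_\parallel<\mu_\perp<0$. Consequently $P(y)-y$ is strictly decreasing.*

*Proof.* A scalar autonomous flow multiplies an infinitesimal displacement by the ratio of final to initial speed. Applying this on each branch, together with the chain rule, gives the formulas.

In Case I we have $y_R(0)<y_\tau<y_F(0)$, so all the speeds $G_L$ that appear are positive. In Case II both ratios lie in $(0,1)$ by (2). The remaining signs follow from (4). Finally, $P$ is continuous and has derivative less than 1 except at two points at most. ∎

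**Theorem 3.2.** *A $J$-dominated rhythm exists if and only if*

*(i) $\tau>\tau_*$,*

*(ii) $A(y_L(0))<a_J$,*

*(iii) $P(y_L(0))>y_L(0)$, and*

*(iv) $P(\bar y)<\bar y$.*

*It is then unique up to time translation. The $E$-cells fire at the unique fixed point $y_*$ of $P$, and the period is $\tau+B(A(y_*))$.*

**Remark 3.1.** Each condition can be checked by quadratures along single-cell nullclines. Condition (iv) is automatic if $A(y_F(1))<a_J$. The way in which $\tau$ is divided between the synapses fixes the phase lag between the populations and has no effect on existence.

*Proof.* Suppose that a rhythm of period $T$ exists. Theorem 3.1 gives (i). Let the $J$-cell jump down at time 0. By Remark 2.1 the $E$-cells fire at time 0, at a level $y>y_L(0)$, and the $J$-cell is active on $[\tau,T)$. We have $y<y_F(1)$, because the level falls during the active phase and cannot rise to or above $y_F(1)$.

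The $E$-cells are thus active for the time $a=A(y)$, and $a<T-\tau$ by assumption. Within $[0,T)$ the $J$-cell is excited exactly on $[\tau,\tau+a)$. It therefore jumps down at level $z_R(0)$, recovers without input, and fires at level $\zeta(\tau)$. Since it outlasts its excitation, $a<a_J$ and $T=\tau+B(a)$. Hence $P(y)=y$ with $y_L(0)<y<\bar y$.

Conversely, given such a fixed point, the trajectories just described obey all the jump rules and close up after one cycle. They form a $J$-dominated rhythm, since $B(a)>a$. By Lemma 3.1, a fixed point in $(y_L(0),\bar y)$ exists exactly when (iii) and (iv) hold, and it is unique. ∎

### 3.3. Existence and stability for $\epsilon>0$

Fix $\tau>\tau_*$ and an interval $I=[y_-,y_+]\subset(y_L(0),y_F(1)]$ with $A(y_+)<a_J$. Let $\mathcal B(I,\delta)$ be the box of points $p=(y_1,\dots,y_N,e_1,\dots,e_N,z)$ satisfying

$$y_i\in I,\qquad |e_i|\le\delta,\qquad |z-z_R(0)|\le\delta.$$

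Start (3) with these levels and with

$$x_J(0)=\theta_+,\qquad x_i(0)=\Phi_L(y_i,1)+e_i,\qquad x_i\le\theta_-\ \text{ on }[-\tau,0].$$

The $J$-cell is then in its downward jump, and no excitation is in transit. The future depends only on $p$.

Let $T(p)$ be the next time at which $x_J$ decreases through $\theta_+$, and let $\Pi(p)=p^+$ denote the coordinates at that time. We shall see that the $E$-cells are silent on $[T-\tau,T]$, because the $J$-cell has the longer active phase. Thus $\Pi$ is an exact finite-dimensional return map for (3).

To state the estimates on $\Pi$, put

$$a_E=A(y_F(1)),\qquad k=\min|g_y|,\qquad m=\min_{u\in\{0,1\}}|G_R(y_R(u),u)|,\qquad \rho_E=\max\Big\{1,\frac{G_L(y_R(0),1)}{m}\Big\}.$$

When $a_E<a_J$, put also

$$\rho_J=\frac{G_R^J(\zeta(\tau),1)}{G_R^J(Z(a_E),0)},\qquad \Delta=\tau+B(a_E)-\max(\tau,a_E).$$

In a singular cycle starting from $z=z_R(0)$, excitation is at most 1 and lasts at most $a_E$. By comparison, $T\ge\tau+B(a_E)$. So every $E$-cell is silent and inhibited for a time at least $\Delta$ before its release.

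**Proposition 3.1.** *For small $\delta$ and $\epsilon$, the map $\Pi$ is defined on $\mathcal B(I,\delta)$, and $x_i\le\theta_-$ on $[T-\tau,T]$. For each $\epsilon$, the return time and the solution up to that time are Lipschitz functions of $p$. The following estimates are uniform in $N$, in $s$ and over the box.*

*(i) All $E$-cells fire within a time $O(\epsilon)$. As $\epsilon\to0$, the levels and $T$ converge to those of the singular solution with the same initial levels. Moreover $e_i^+\to0$ and $z^+\to z_R(0)$.*

*For two points $p,\tilde p$ of the box, write $\hat p=p-\tilde p$ and $\hat p^+=\Pi(p)-\Pi(\tilde p)$. Let $\|\cdot\|$ be the maximum norm. As $\epsilon,\delta\to0$:*

*(ii) $\hat e_i^+$ and $\hat z^+$ are $o(1)\|\hat p\|$.*

*(iii) If $I$ also shrinks to a point that is not a border value, then*

$$\hat y_i^+=\mu_\perp\hat y_i+(\mu_\parallel-\mu_\perp)\langle\hat y\rangle+O(|\hat z|)+o(1)\|\hat p\|,$$

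*where $\langle\hat y\rangle\in[\min_j\hat y_j,\max_j\hat y_j]$ does not depend on $i$.*

*(iv) If $y_+=y_F(1)$, then*

$$|\hat y_i^+|\le\rho_E\rho_Je^{-k\Delta}\max_j|\hat y_j|+O(|\hat z|)+o(1)\|\hat p\|.$$

The proof is in Appendix A. We now state the main result.

**Theorem 3.3.** *Suppose that conditions (i)–(iv) of Theorem 3.2 hold. There is $\epsilon_0>0$, independent of $N$, of $s$ and of the division of $\tau$ into $\tau_E$ and $\tau_J$, such that the following holds for $0<\epsilon<\epsilon_0$.*

*(a) System (3) has a synchronous periodic solution. As $\epsilon\to0$, its period and its levels converge to those of the $J$-dominated rhythm.*

*Suppose in addition that $y_*$ is not a border value, and evaluate $\mu_\parallel$ and $\mu_\perp$ at $y_*$.*

*(b) If $\mu_\parallel>-1$, the solution is exponentially orbitally stable. On the section, its basin contains a maximum-norm ball whose radius is independent of $\epsilon$, $N$ and $s$.*

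*(c) If $\mu_\parallel<-1$, it is unstable, even to perturbations that preserve synchrony.*

*(d) If $s$ is smooth, then as $\epsilon\to0$ one nontrivial Floquet multiplier tends to $\mu_\parallel$, a further $N-1$ tend to $\mu_\perp$, and all the others tend to 0.*

*Proof.* (a) Take $I=[y_*-r,y_*+r]$ with $r$ small, and restrict $\Pi$ to synchronous points $(y,e,z)$. By Lemma 3.1, $P(y)-y$ is positive at the left end of $I$ and negative at the right end. Choose $\delta$ small, and then $\epsilon$ small. By Proposition 3.1(i), each component of $\Pi(p)-p$ has opposite signs on the corresponding pair of faces of the box.

The Poincaré–Miranda theorem states that a continuous map with this property has a zero. The resulting fixed point $p_\epsilon$ gives a periodic solution. By Proposition 3.1(i) and the uniqueness of $y_*$, we have $p_\epsilon\to(y_*,0,z_R(0))$, and the stated convergence follows.

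(b) Lemma 3.1 gives $|\mu_\perp|\le|\mu_\parallel|<1$ and $|\mu_\parallel-\mu_\perp|<1$. Fix $q\in(|\mu_\parallel|,1)$ and write $\operatorname{osc}\hat y=\max\hat y_i-\min\hat y_i$. Up to errors $o(1)\|\hat p\|$, Proposition 3.1(iii) gives

$$\max|\hat y_i^+|\le|\mu_\parallel|\max|\hat y_i|+\operatorname{osc}\hat y+C|\hat z|,\qquad \operatorname{osc}\hat y^+\le|\mu_\perp|\operatorname{osc}\hat y+2C|\hat z|.$$

Choose $M_1$ with $1+M_1|\mu_\perp|<qM_1$, and then $M_2$ with $C(1+2M_1)<qM_2$. For small $r$, $\delta$ and $\epsilon$, the map $\Pi$ contracts the norm

$$\max|\hat y_i|+M_1\operatorname{osc}\hat y+\max|\hat e_i|+M_2|\hat z|$$

by the factor $q$. This norm is equivalent to the maximum norm, with constants independent of $N$. Since $p_\epsilon$ tends to the center of the box, a ball of fixed radius about $p_\epsilon$ is invariant and its points converge geometrically to $p_\epsilon$. By Lipschitz dependence, the corresponding solutions converge exponentially to time translates of the periodic solution.

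A history sufficiently close to the periodic orbit reaches the section in this ball, with no excitation in transit. This follows from continuous dependence, which holds for discontinuous $s$ as well (Section A.4). Orbital stability follows.

(c) For synchronous differences $\hat p=p-p_\epsilon$ we have

$$\hat y^+=\mu_\parallel\hat y+O(|\hat z|)+o(1)\|\hat p\|.$$

Take $M$ large and then $r,\delta,\epsilon$ small. By Proposition 3.1(ii), the cone $|\hat e|+M|\hat z|\le|\hat y|$ is invariant. In this cone $|\hat y|$ grows at each return by at least a fixed factor greater than 1. Hence points arbitrarily close to $p_\epsilon$ leave the box.

(d) The nontrivial Floquet multipliers are the nonzero eigenvalues of the derivative of a Poincaré map [16, Ch. XIV]. On our section that map depends on the history only through $p$. The multipliers are therefore the nonzero eigenvalues of $D\Pi(p_\epsilon)$.

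On synchronous vectors, Proposition 3.1 gives the limiting eigenvalues $\mu_\parallel,0,0$. A complementary invariant subspace is given by $\sum\hat y_i=\sum\hat e_i=\hat z=0$. There the perturbation of $v$ vanishes, so the $J$-cell and the return time are unperturbed. The derivative on this subspace consists of $N-1$ copies of one $2\times2$ matrix. By (A.7) and Proposition 3.1(ii), its eigenvalues tend to $\mu_\perp$ and 0. ∎

### 3.4. Attraction of desynchronized states

Following [10], let

$$\tau_{esc}=\int_{y_R(0)}^{y_L(0)}\frac{dy}{G_L(y,1)}.$$

**Theorem 3.4.** *Suppose that $\tau>\tau_*$, $a_E<a_J$ and*

$$\Delta>\max\{\tau_{esc},\ k^{-1}\log(\rho_E\rho_J)\}.\tag{6}$$

*Then the conditions of Theorem 3.2 hold. For every $y_-\in(y_L(0),y_F(1))$ there are $\delta,\epsilon_0>0$, independent of $N$ and $s$, with the following property. For $\epsilon<\epsilon_0$, the solution of Theorem 3.3(a) is exponentially orbitally stable and attracts every solution starting in $\mathcal B([y_-,y_F(1)],\delta)$. Border values are allowed.*

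The initial levels may thus be spread arbitrarily over any compact part of $(y_L(0),y_F(1)]$.

*Proof.* In a singular cycle an $E$-cell never falls below the level $y_R(0)$. It spends a time at least $\Delta>\tau_{esc}$ on the left branch of $\mathcal C_1$, and the length of the cycle is bounded. Its next firing level therefore lies in a compact interval $[y',y'']\subset(y_L(0),y_F(1))$, independent of $N$ and of the initial levels. In particular $P$ has a fixed point in that interval.

We may decrease $y_-$ so that $y_-<y'$. By Proposition 3.1(i), $\Pi$ maps the box into itself when $\delta$ is small and $\epsilon$ is then chosen small. By (6), $\rho_E\rho_Je^{-k\Delta}<1$. Parts (ii) and (iv) of the proposition show that $\Pi$ is a contraction in the norm $\max|\hat y_i|+\max|\hat e_i|+M|\hat z|$, for a large fixed $M$. Its unique fixed point is $p_\epsilon$, and we conclude as in Theorem 3.3(b). ∎

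**Corollary 3.1.** *Suppose that $z_L(1)>z_R(0)$, and replace $g^J$ by $\kappa g^J$. For every sufficiently small $\kappa>0$, the resulting network has a nonconstant singular synchronous periodic solution if and only if $\tau$ exceeds its threshold $\tau_*$. For every such $\tau$, the conclusions of Theorem 3.4 hold.*

*Proof.* Necessity is Theorem 3.1. For all $\tau>\tau_*$ we have $a_E\le(y_F(1)-y_R(0))/m$ and $z_L(1)<\zeta(\tau)<z_F(0)$. Hence $Z(a_E)\ge z_L(1)-O(\kappa)$. It follows that $a_E<a_J$ and $\Delta\ge B(a_E)-a_E\ge c/\kappa$, with $c>0$ independent of $\tau$. The ratio $\rho_J$ is bounded independently of $\kappa$ and $\tau$. So (6) holds for small $\kappa$. ∎

## 4. Examples

### 4.1. Simple model

The cells simulated in Figure 10 of [10] are

$$\begin{aligned}F&=3x-x^3+y-u(x+3),&g&=1-5\tanh(10(x+1.1))-y,\\ F^J&=3x-x^3+z-v(x-3),&g^J&=-5\tanh(10(x+1.1))-z.\end{aligned}$$

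They satisfy (H1)–(H4), and we may take $[\theta_-,\theta_+]=[-0.6,-0.4]$. The relevant knee levels are

$$y_L(0)=2,\qquad y_R(0)=z_R(0)=-2,\qquad y_R(1)=-z_L(1)\approx1.911,\qquad y_L(1)\approx4.089.$$

With errors below $10^{-3}$, we have $G_R=-4-y$ and $G_R^J=-5-z$. To the same accuracy, $G_L^J(z,0)=5-z$ for $z\le0$, and $G_L(y,1)=6-y$ for $y\le2$. The inequality $G_L(y,1)<6-y$ holds at every level. In particular $\tau_*\approx0.013$.

The simulated total delay is $\tau=1/4$ on the slow scale. For this delay $a_J\approx B\approx0.416$, and $y_F(1)<y_L(1)$ gives $a_E<0.32$. Thus conditions (i), (ii) and (iv) of Theorem 3.2 hold.

All $y\in[2,3.5]$ belong to Case II. A cell starting at $y=2$ jumps down at $y_\tau\approx0.673$ and regains the level 2 after a further time of about $0.287<B$. So $P(2)>2$, which is (iii). Similarly $P(3.5)<3.3$, so $y_*$ belongs to Case II.

By Theorem 3.3, for small $\epsilon$, every $N$ and every $s$ satisfying (H5), this network has a stable synchronous solution. Its limiting period is about $0.67$.

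### 4.2. Instability with long inhibition and long delay

**Proposition 4.1.** *Take any network satisfying (H1)–(H5) and any sufficiently large $b$. For arbitrarily large $\tau$, one can change $g^J$, preserving the hypotheses, so that a $J$-dominated rhythm exists with inhibitory active phase $b$ and with $\mu_\parallel<-1<\mu_\perp<0$.*

*Proof.* Let $\bar a=\int_{y_R(0)}^{y_F(1)}dy/|G_R(y,0)|$ and take $b>\max(\bar a,\tau_{esc})$. Fix $\tau_0>\tau_*$ and put $z^\sharp=\zeta(\tau_0)$. Let $\chi$ be smooth and nondecreasing, equal to 0 up to a point slightly to the right of $x_R^J(0)$, and equal to 1 for $x\ge\Phi_R^J(z_R(0),1)$.

Replace $g^J$ by $\kappa g^J-\gamma\chi(x)$, with $\gamma\ge0$, and take $\tau=\tau_0/\kappa$. The hypotheses are preserved, and the $J$-cell still fires at level $z^\sharp$.

For small $\kappa$ only Case I occurs. Since $b>\tau_{esc}$, the map $y\mapsto Y(y,\tau+b)$ has a fixed point $y_*\in(y_L(0),y_F(1))$. Put $a=A(y_*)\le\bar a$. When $\gamma=0$, $B(a)$ is of order $1/\kappa$. As $\gamma$ increases, $Z(a)$ approaches $z_R(0)$ and $B(a)$ approaches $a<b$. Some $\gamma$ therefore gives $B(a)=b$, and then $y_*$ defines a $J$-dominated rhythm.

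Now let $\kappa\to0$. Near the knee of $\mathcal C_0^J$ the speed is $O(\kappa)$, and $B(a)-a\le b$. Hence $Z(a)-z_R(0)$ and $G_R^J(Z(a),0)$ are both $O(\kappa)$. On the excited branch the speed is $\gamma+O(\kappa)$, and it carries the cell from $z^\sharp$ to $Z(a)$ within time $\bar a$. So $\gamma$ is bounded away from zero, and (4) gives $B'(a)\to-\infty$.

The factor $A'(y_*)$ is bounded away from zero. So is $G_L(y_*,1)$, since $y_*$ is reached in the fixed time $b$ from a level below $y_F(0)$. By (5), $\mu_\parallel\to-\infty$. Finally $y_\tau\to y_F(0)$, so $\mu_\perp\to0$. ∎

By Theorem 3.3(c), the corresponding solutions of (3) are unstable for small $\epsilon$.

## 5. Discussion

When the $J$-cell has the longer active phase, the rhythm is governed by the scalar map $P$. The total delay must let the $J$-cell recover, and inhibition must last long enough for the $E$-cells to rebound. Theorem 3.2 states these requirements exactly, and Theorem 3.3 shows that they produce a true periodic solution.

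Stability involves two mechanisms. The multiplier $\mu_\perp$ measures the compression of $E$-cells under a common input, which is the mechanism considered in [10]. The second term of (5) is feedback around the loop. A higher firing level lengthens excitation, which shortens inhibition, which lowers the next firing level. Since $|\mu_\perp|\le|\mu_\parallel|$, the synchronous mode determines stability for every $N$. Proposition 4.1 shows that this feedback can destabilize a rhythm whose $E$-cells are strongly compressed.

Several cases remain open.

- We have not treated rhythms in which the $J$-cell jumps down before its excitation ends, or at that moment. Such trajectories also appear in [10].
- Hypothesis (H5) excludes the tails of a logistic synapse, and we give no numerical value for $\epsilon_0$.
- The necessity statements concern singular solutions. They do not exclude solutions for $\epsilon>0$ that follow a middle branch.
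- At $\mu_\parallel=-1$ one expects period doubling, but we have not analyzed that bifurcation.

## Appendix A. Proof of Proposition 3.1

We assume that $s$ is smooth until the last step. The positive constants $c$ and $C$ never depend on $N$, $s$ or $\epsilon$.

To prove an estimate uniformly, it suffices to prove it along any sequence $\epsilon\to0$, with $N$, $s$ and $p$ varying, for which the initial data of the cell under consideration converge. In the limit an $E$-cell then belongs to Case I, II or III, or to one of the borders I/II and II/III.

Let $W$ be a closed interval strictly between the left and right knees that contains $[\theta_-,\theta_+]$ in its interior. Along a solution of (1), put

$$K(t,r)=\exp\Big(\epsilon^{-1}\int_r^tF_x\Big).$$

### A.1. Convergence to the singular solution

**Step 1: following a branch.** Suppose that $(y,u)$ stays away from the knee of an outer branch $\Phi$. Suppose also that $(x,y,u)$ stays in a compact part of its basin for the fast equation with $y,u$ frozen. There $F/(x-\Phi)\le-c$, so $e=x-\Phi(y,u)$ satisfies

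$$|e|'\le-c|e|/\epsilon+C(1+|u'|).$$

If $u$ has bounded variation, then $\int|e|\,dt=O(\epsilon)$. Consequently $y$ is within $O(\epsilon)$ of a solution of $y'=G(y,u)$. Once the input has been constant for a fixed positive time, $e=O(\epsilon)$.

For constant input the basin condition need only be checked initially. Indeed $e$ becomes small in a time $O(\epsilon)$, during which $y$ moves by $O(\epsilon)$, and it then stays small.

**Step 2: rapid switches.** Suppose that the input passes monotonically between 0 and 1 in a time $O(\epsilon)$. Suppose that the cell starts near an outer branch, at a level away from the knees on that side. The level changes by $O(\epsilon)$. Since $F$ is monotone in the input, $x$ stays between the fast solutions for the two constant inputs.

If the new nullcline has a branch on the same side at this level, the cell stays between the old and new branches, up to a small error. It is then in the basin of the new branch. Otherwise the opposite branch is the only zero of $F$. In both cases Step 1 applies after the switch, and any jump takes a time $O(\epsilon)$.

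**Step 3: induced jumps cross $W$ monotonically.** Consider a jump in Step 2, beginning at time $t_0$. Along the solution,

$$F'=F_xF/\epsilon+F_yg+F_uu'.\tag{A.1}$$

For $t_0\le r\le t\le t_0+C\epsilon$, the kernel $K(t,r)$ is bounded above and below by positive constants. Also $F(t_0)=O(\delta+\epsilon)$. Therefore

$$F(t)=\int_{t_0}^tK(t,r)F_uu'\,dr+O(\delta+\epsilon).$$

The integral has a fixed sign, and its size is comparable to $V(t)=|u(t)-u(t_0)|$. By time $t$ the cell has moved at most $C(V(t)+\delta+\epsilon)$. For small $\delta$ and $\epsilon$, it can therefore be in $W$ only if $V(t)\ge c$. It then moves in the direction of the jump with $|x'|\ge c/\epsilon$.

**Step 4: knees.** Suppose that the limiting cell jumps at time $a$, at the level of the right knee $(x_R,y_R)$ of $\mathcal C_{u_0}$. Write $g_R=g(x_R,y_R)<0$. Near time $a$ the input is either the constant $u_0$ or, in a border case, rises from 0 to 1 during $[\tau,\tau+C\epsilon]$.

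Fix a small $d>0$, and let $t_{out}$ be the first time that $x$ falls to $x_R-d$. Except at the border II/III, let $t_{in}$ be the time at which $\Phi_R(y,u_0)=x_R+d$.

At the border II/III we have $u_0=1$. By comparison with the fast solution for constant input 1, the cell is still a fixed distance to the right of $x_R$ when the switch ends. For $d$ smaller than this distance, $F\le-c(d)$ until $x$ reaches $x_R+d$. Call that time $t_{in}$. Then $t_{in}-\tau=O(\epsilon)$ and $x'(t_{in})\le-c(d)/\epsilon$.

In every case Step 1 gives $t_{out}\ge a-o(1)$. Near time $a$, and before $t_{out}$, we have $y'\le g_R/2$. Suppose that the cell has not exited by time $a+d'$, where $d'>0$ is small and fixed. Then $y\le y_R-cd'$ and $u\ge u_0$. Hence $F\le-c(d')$ for $x\ge x_R-d$, and the cell exits within a further time $O(\epsilon)$. Thus

$$t_{out}\to a,\qquad y(t_{out})\to y_R.$$

After $t_{out}$ we have $F(x,y,u)\le F(x,y,u_0)$. The latter is bounded above by a negative constant from $x_R-d$ to the left end of $W$. So the cell crosses $W$ with $x'\le-c/\epsilon$ and then follows the left branch by Step 1. At the border I/II the switch may occur during this jump. Since $y_R(0)<y_R(1)$, the left branch is the only zero of $F$ after the switch, and Step 1 again applies.

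**Step 5: the whole cycle.** Since $v(t)$ depends only on the $E$-cells at time $t-\tau$, the following statements can be established in chronological order.

The $J$-cell has no input on $[0,\tau]$. It leaves $W$ with $x_J'\le-c/\epsilon$, so $u$ falls monotonically to 0 in a time $O(\epsilon)$. Since $y_i\ge y_->y_L(0)$, all $E$-cells fire by Steps 2 and 3. Hence $v$ rises monotonically to 1 during $[\tau,\tau+C\epsilon]$.

The level of the $J$-cell is then close to $\zeta(\tau)>z_L(1)$. It fires, and $u$ rises monotonically to 1 in a time $O(\epsilon)$. By Steps 1–4, the cell $E_i$ crosses $W$ downwards once, at time $A(y_i)+o(1)$. After its rise, $v$ is therefore nonincreasing, and it differs from the singular input by $o(1)$ in $L^1$.

While $v>0$, the level $z$ stays above $Z(A(y_+))-\delta-o(1)>z_R(0)$. On the curve $x=\Phi_R^J(z,0)-c_0$, with $c_0$ small, we have $F^J(x,z,v)\ge F^J(x,z,0)\ge c$. The cell stays to the right of this curve. That region lies in the basin of $\Phi_R^J(z,v)$ for every $v$, so Step 1 applies with this variable input. Once $v=0$, Step 4 gives the return to $x_J=\theta_+$.

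We have $T-\tau\ge A(y_+)+c$, so the $E$-cells are silent on $[T-\tau,T]$. This proves part (i) and shows that

$$|x'|\ge c/\epsilon\quad\text{whenever a cell is in }W.\tag{A.2}$$

Call a cell *guided* on a time interval if $(x,y,u)$ is within $O(\epsilon)$, in $L^1$, of a path of total variation $O(1)$ that lies on outer branches and stays away from their knees. The path may jump. The steps above show that every cell is guided outside $(t_{in},t_{out})$, with constants depending on $d$.

### A.2. Linearization away from the knees

A perturbation $\omega$ of the input gives the variational equations

$$\epsilon\xi'=F_x\xi+F_y\eta+F_u\omega,\qquad \eta'=g_x\xi+g_y\eta.\tag{A.3}$$

The pair $(x',y')$ solves them with $\omega=u'$.

**Lemma A.1.** *Let a cell be guided on $[t_0,t_1]$. Put $\Lambda(t)=\exp\int_t^{t_1}G_y\le1$, evaluated along the guiding path, and*

$$\xi^0(t)=K(t,t_0)\xi(t_0)+\epsilon^{-1}\int_{t_0}^tK(t,r)F_u\omega\,dr.$$

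*Suppose that $\epsilon|\xi(t_0)|+|\eta(t_0)|+\|\omega\|_{L^1}=O(1)$.*

*(a) We have $\eta=O(1)$, $\xi=\xi^0+O(1)$, and*

$$\eta(t_1)=\Lambda(t_0)\eta(t_0)+\int_{t_0}^{t_1}\Lambda g_x\xi^0\,dt+O(\epsilon).\tag{A.4}$$

*(b) If $\xi(t_0)=O(1)$ and $\|\omega\|_{L^1}=O(\epsilon)$, then $\xi=O(1)$ and the integral in (A.4) is $O(\epsilon)$.*

*(c) If, for a fixed time before $t_1$, the cell follows a branch with constant input and $\omega=0$, then $\xi(t_1)=\Phi_y\eta(t_1)+o(1)$.*

*Proof.* Since the cell is guided, $\int_r^tF_x\le-c(t-r)+C\epsilon$. Thus $K(t,r)\le Ce^{-c(t-r)/\epsilon}$, and

$$\|\xi^0\|_{L^1}+\epsilon\|\xi^0\|_\infty\le C\big(\epsilon|\xi(t_0)|+\|\omega\|_{L^1}\big).$$

The remainder $\xi^1=\xi-\xi^0=\epsilon^{-1}\int_{t_0}^tKF_y\eta\,dr$ is bounded by $C\sup_{r\le t}|\eta(r)|$. Gronwall's inequality now shows that $\eta$ and $\xi^1$ are $O(1)$.

Let $\psi=\Lambda g_x/F_x$, evaluated along the guiding path. It has bounded variation, so integration by parts gives $\int\psi\,\epsilon(\xi^1)'=O(\epsilon)$. Since $\epsilon(\xi^1)'=F_x\xi^1+F_y\eta$,

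$$\int\Lambda g_x\xi^1=\int\psi F_x\xi^1+O(\epsilon)=-\int\psi F_y\eta+O(\epsilon).$$

On the other hand, (2) gives

$$\int(\Lambda\eta)'=\int\Lambda g_x(\xi^0+\xi^1)+\int\psi F_y\eta+O(\epsilon).$$

These two identities give (A.4). Part (b) follows from the bounds on $\xi^0$.

In (c), $\xi^0$ is exponentially small near $t_1$, $\eta'$ is bounded there, and $x=\Phi(y,u)+O(\epsilon)$. The kernel in the formula for $\xi^1(t_1)$ concentrates at $r=t_1$. Hence $\xi^1(t_1)=-F_y\eta(t_1)/F_x+o(1)$. ∎

While the input is constant, the factor $\exp\int G_y$ is, up to $o(1)$, the ratio of final to initial slow speed.

### A.3. Linearization through a knee

We use the notation of Step 4. Write $X\approx X'$ if the difference tends to zero when first $\epsilon\to0$ and then $d\to0$.

Suppose that the variation is bounded at an earlier time on the right branch. Suppose also that $\omega=\alpha_0u'$ with $\alpha_0=O(\epsilon)$. By Lemma A.1, along a subsequence $\eta(t_{in})\approx\eta_-$ for some number $\eta_-$. Put

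$$\beta=\eta_-/g_R,\qquad \alpha=\xi/x'.$$

The quantity $-\alpha$ is the first-order change in the time at which a given value of $x$ is crossed. Let $u_+$ be the input just after the jump.

**Lemma A.2.** *During the crossing of $W$ we have $\alpha\approx\lambda(t)\beta$. After the jump,*

$$\eta(a+d)\approx(1-\lambda')\eta_-+\lambda'\beta\,G_L(y_R,u_+).$$

*Here $\lambda(t)$ and $\lambda'$ lie in $[0,1]$. If the input is constant near time $a$, both equal 1, and $\eta-\alpha y'\approx0$ in $W$.*

*Proof.* At the border II/III, Lemma A.1(b) gives $\xi(t_{in})=O(1)$, so $\alpha(t_{in})\approx0$. In all other cases apply Lemma A.1(c) to both $(\xi,\eta)$ and $(x',y')$. This gives $x'(t_{in})<0$ and $\alpha(t_{in})\approx\beta$.

On $[t_{in},t_{out}]$ we have $g<0$ and $F_uu'\le0$. By (A.1), $F$ stays negative. Differentiating $\alpha$ gives

$$\alpha'=\frac{F_yg}{F}\Big(\frac\eta g-\alpha\Big)+\frac{F_uu'}{F}(\alpha_0-\alpha),\qquad \eta'=g_x\alpha x'+g_y\eta.\tag{A.5}$$

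Both coefficients in the first equation are nonnegative. So $\alpha$ stays in the convex hull of $\alpha(t_{in})$, the values of $\eta/g$ and, if the input changes, the values of $\alpha_0$.

Since $x$ is monotone, the second equation gives

$$|\eta-\eta(t_{in})|\le C(d+t_{out}-t_{in})(\sup|\alpha|+\sup|\eta|).$$

We have $t_{out}-t_{in}\approx0$ and $g\approx g_R$. It follows that $\alpha$ and $\eta$ are bounded, that $\eta\approx\eta_-$, and that $\eta/g\approx\beta$. Therefore $\alpha(t_{out})\approx\lambda_0\beta$ with $\lambda_0\in[0,1]$. For constant input, $\lambda_0=1$.

Now apply Lemma A.1 from $t_{out}$ to both $(\xi,\eta)$ and $(x',y')$. Set

$$X_1=K(t,t_{out})x'(t_{out})\le0,\qquad X_2=\epsilon^{-1}\int_{t_{out}}^tKF_uu'\,dr\le0.$$

Then $x'=X_1+X_2+O(1)$ and $\xi=\alpha(t_{out})X_1+O(1)$. By (A.2), the first claim holds with $\lambda=\lambda_0X_1/(X_1+X_2)$.

Let $S_j=\int_{t_{out}}^{a+d}\Lambda g_xX_j\,dt\ge0$. On this interval $\Lambda\approx1$, so (A.4) gives

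$$\eta(a+d)\approx\eta_-+\lambda_0\beta S_1,\qquad G_L(y_R,u_+)\approx g_R+S_1+S_2.$$

The second claim follows with $\lambda'=\lambda_0S_1/(S_1+S_2)$.

For constant input, $X_2=0$. Moreover, the solution $(\xi,\eta)-\alpha(t_{out})(x',y')$ has first component 0 and second component $\approx0$ at $t_{out}$. By (A.4), its second component remains $\approx0$. This gives the last claim. ∎

### A.4. The return map

Let $\hat p$ be a tangent vector with $\|\hat p\|\le1$, and write $\hat p^+=D\Pi(p)\hat p$.

**The rapid switches.** A presynaptic cell contributes

$$s'(x)\xi=\alpha\,(s(x))'\tag{A.6}$$

to the perturbation of an input. If $\xi=O(1)$ while the cell crosses $W$, then $\alpha=O(\epsilon)$ by (A.2). Its contribution to $\omega$ then has $L^1$ norm $O(\epsilon)$.

Apply Lemma A.1(b) in turn to the initial downward jump of the $J$-cell, the firing of the $E$-cells, and the firing of the $J$-cell. Each time we obtain $\xi=O(1)$. Thus both switches of inhibition have $\omega=\alpha_0u'$ with $\alpha_0=O(\epsilon)$, as Lemma A.2 requires.

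**The $E$-cells.** In Case II the cell is guided throughout, and Lemma A.1(b) applies on $[0,T]$. In Cases I and III we use that lemma before and after the knee, and Lemma A.2 at the knee. Multiplying the ratios of speeds gives $\beta=-A'(y_i)\hat y_i$, with $A'$ as in Lemma 3.1. In all three cases,

$$\alpha_i=-A'(y_i)\hat y_i+o(1)\ \text{ during the downward crossing},\qquad \eta_i(T)=\partial_yY(y_i,T)\,\hat y_i+o(1).\tag{A.7}$$

We also need bounds that include the border cases. We have $|\eta_-|\le|\hat y_i|$, $|g_R|\ge m$ and $0<G_L(y_R,u_+)\le\rho_Em$. In the setting of part (iv), the cell spends the last $\Delta-o(1)$ units of time on the left branch of $\mathcal C_1$, where $G_y\le-k$. Therefore, up to errors $o(1)$,

$$|\alpha_i|\le\frac{|\hat y_i|}m,\qquad |\eta_i(T)|\le\rho_Ee^{-k\Delta}|\hat y_i|,\qquad 0\le G_L(y_i^+,1)\le\rho_E\,m\,e^{-k\Delta}.\tag{A.8}$$

**The $J$-cell.** Put $t_0=\tau+d_0$ and $t_1=\tau+A(y_+)+d_0$, with $d_0>0$ small and fixed. The whole decrease of $v$ takes place in $[t_0,t_1]$, and the cell is guided there. At time $t_0$, both $\xi_J$ and $x_J'$ are $O(1)$, and $|\eta_J|\le|\hat z|+O(\epsilon)$.

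On this interval every summand of $v$ is nonincreasing. By (A.6), $\omega=\tilde\alpha v'$, where $\tilde\alpha(t)$ is a convex combination of the values $\alpha_j(t-\tau)$ of the cells that are crossing $W$. Exchanging the order of integration in (A.4) gives

$$\eta_J(t_1)=\Lambda(t_0)\eta_J(t_0)+\int_{t_0}^{t_1}\tilde\alpha(r)w(r)\,dr+O(\epsilon),$$

where

$$w(r)=\epsilon^{-1}F^J_v\,v'(r)\int_r^{t_1}\Lambda\,g_x^J\,K(t,r)\,dt\ \ge0.$$

The same formula applied to $(x_J',z')$, for which $\tilde\alpha=1$, evaluates the total weight:

$$\int w=(\rho-1)|z'(t_1)|+O(\epsilon),\qquad \rho=\frac{\Lambda(t_0)z'(t_0)}{z'(t_1)}.$$

This holds however many $E$-cells there are and however their jumps are spaced.

After $t_1$ the input is zero, so $\eta_J/z'$ is preserved up to the knee, with error $o(1)$. The variation of the return time is $\hat T=-\alpha_J(T)$. Lemma A.2 now gives

$$\hat T=(\rho-1)\bar\alpha+O(|\hat z|)+o(1),\tag{A.9}$$

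where $\bar\alpha$ is a weighted mean of the values $\alpha_j$.

If $I$ shrinks to a point $y$, then $v$ tends to a single step at time $\tau+A(y)$. In that case

$$\rho\to\frac{G_R^J(Z(A),1)}{G_R^J(Z(A),0)}=1-B'(A).$$

In the setting of part (iv), the limiting input vanishes after time $\tau+a_E$, so $\rho$ may be computed at that time in place of $t_1$. The level is then at least $Z(a_E)-o(1)$. Since $\Lambda\le1$ and $z(t_0)\le\zeta(\tau)+o(1)$, we obtain $1-o(1)\le\rho\le\rho_J+o(1)$.

**Conclusion for smooth $s$.** Lemma A.2 gives $\hat z^+=\eta_J(T)+z'(T)\hat T=o(1)$. Lemma A.1(c), applied to $(\xi_i,\eta_i)$ and to $(x_i',y_i')$, gives $\hat e_i^+=o(1)$. Finally,

$$\hat y_i^+=\eta_i(T)+G_L(y_i^+,1)\hat T+o(1).$$

Substituting (A.7), (A.9) and (5) gives part (iii) for $D\Pi$. Substituting (A.8) and (A.9) gives part (iv), because

$$\rho_Ee^{-k\Delta}+\rho_Ee^{-k\Delta}(\rho_J-1)=\rho_E\rho_Je^{-k\Delta}.$$

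Integration along segments in the convex box gives parts (ii)–(iv) for differences. The bounds $\xi=O(1/\epsilon)$, $\eta=O(1)$ and $\hat T=O(1)$ give the Lipschitz dependence.

**General $s$.** Solutions of (3) are unique by the method of steps. On each interval of length $\tau$, one solves first for the $J$-cell and then for the $E$-cells, each with a known measurable input.

Choose smooth functions $s_n$ satisfying (H5) that converge to $s$ at its points of continuity. For fixed $\epsilon$, $N$ and $p$, the corresponding solutions are uniformly Lipschitz in time, so a subsequence converges uniformly. By (A.2), the limit crosses $W$ strictly monotonically. It therefore meets the countable set of discontinuities of $s$ at only countably many times.

By dominated convergence the limit is the solution for $s$, and by (A.2) the return times converge. All the estimates are uniform in $s_n$, so they pass to the limit. The same compactness and uniqueness argument gives continuous dependence on the history along the periodic orbit. ∎
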